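# Near-Optimal Stabilizing Constraints for Transductive Regression Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based transductive regression algorithms can be made stable by linear constraints on their output, usually orthogonality to the lowest eigenvectors of the Laplacian. This paper asks which $k$ constraints give the smallest stability coefficient. With $m$ labeled and $u>k$ unlabeled vertices, we show that it suffices to constrain $N=\lceil (k+1)(m+u)/u\rceil-1$ greedily chosen vertices, using a $k\times N$ matrix that does not depend on the graph. On every connected weighted graph, these constraints are optimal up to a factor depending only on $k$ and $N$. The number $N$ is exact: with one vertex fewer, no bounded factor is possible. Fixing the output at $O(N)$ greedy vertices makes the factor an absolute constant, whereas eigenvector constraints can lose a factor of order $(m+u)/k$. We also prove a comparison theorem for the consistency method, and show that none holds for local learning regularization.

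## 1 Introduction

In *transductive inference* (Vapnik, 1982), the learner sees a fixed set of $n=m+u$ points, receives the labels of $m$ of them, and predicts the other $u$. When the points are the vertices of a graph, the usual algorithms balance the squared error against a quadratic smoothness penalty (Zhu et al., 2003; Zhou et al., 2003; Belkin et al., 2004; Wu and Schölkopf, 2007).

Cortes, Mohri, Pechyony and Rastogi (2009) bounded the test error of these algorithms in terms of their stability, and showed that they can be unstable. Their remedy extends the constraint $\sum_x h(x)=0$ of Belkin et al. (2004): the output $h$ is required to be orthogonal to the lowest eigenvectors of the regularizer. Each constraint removes a degree of freedom, so it is natural to ask how a budget of $k$ constraints is best spent. To our knowledge, this question has not been studied.

We answer it for graph Laplacian regularization, up to factors independent of the graph and of the regularization parameters. For example, let $k=1$ and $m\le u$, and let $x_1,x_2,x_3$ be the first three vertices of a farthest-first traversal in effective resistance. Then, on every connected weighted graph, the constraint
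$$h(x_1)+h(x_2)+h(x_3)=0$$
is within an absolute constant of the most stable linear constraint. When $m=u$, no constraint on two vertices has this property, and the usual mean-zero constraint can be worse by a factor of order $n$.

The closest earlier results concern a proxy for stability. The cost-stability bound of Cortes et al. is proportional to $\kappa^2$, the largest diagonal entry of the constrained kernel, and the minimum of $\kappa$ over $k$ constraints is a Kolmogorov width. Greedy point selection is compared with this width by Binev et al. (2011), DeVore et al. (2013) and Neumayer, Pozharska and Ullrich (2026). For optimally placed points, Neumayer and Ullrich (2026) recently gave a sharp comparison valid for all bounded kernels. The selection of vertex sets with small effective resistances is studied by Li et al. (2019) and in arXiv:2612.12105.

The proxy ignores the labeled points, and it can be arbitrarily large for an arbitrarily stable algorithm. Our results compare the stability coefficients themselves. This is what produces the factor $n/u$, and it makes the graph structure essential.

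Section 2 defines the algorithms. Section 3 gives a two-sided estimate of the stability coefficient and analyzes the greedy ordering. Section 4 treats the consistency method, for which the proxy is accurate, and improves the known width comparisons for its kernels. Section 5 contains our main results, Theorems 7 and 11. Section 6 gives lower bounds for eigenvector constraints, for the number of constrained vertices, and for local learning regularization.

## 2 Definitions

### 2.1 Constrained regularization set-up

Let $X$ be a set of $n=m+u$ points, with $m\ge2$ and $u\ge1$. A *training set* is a subset of size $m$, and two training sets are *adjacent* if they differ in one point. Labels satisfy $\|y\|_\infty\le M$. The vector $y_S$ equals $y$ on $S$ and zero elsewhere, and $e_x$ is the indicator of $x$.

A system of $k$ constraints is a subspace $V\subseteq\mathbb R^X$ of codimension at most $k$. Given a positive semi-definite matrix $Q$ and weights $\mu>0$ and $0\le\nu\le\mu$, the algorithm returns
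$$h_S=\operatorname*{argmin}_{h\in V}\; h^\top Qh+\mu\sum_{x\in S}(h(x)-y(x))^2+\nu\sum_{x\notin S}h(x)^2. \tag{1}$$
We consider three cases.

- **Graph Laplacian regularization.** Here $Q=L$, where $h^\top Lh=\sum_{\{x,x'\}}w_{xx'}(h(x)-h(x'))^2$ for a connected graph with non-negative weights. The algorithm of Belkin et al. has $\mu=C/m$ and $\nu=0$. The soft-label forms of the algorithm of Zhu et al. are also of this type.
- **Consistency method (CM).** Here $Q$ is a normalized Laplacian and $\nu=\mu$.
- **Local learning regularization (LL-Reg).** Here $Q=(I-\Omega)^\top(I-\Omega)$ for a row-stochastic matrix $\Omega$, and $\nu>0$.

We write
$$P=Q+\nu I,\qquad \mathcal E_S(h)=h^\top Ph+(\mu-\nu)\sum_{x\in S}h(x)^2 .$$
In all three cases, $\mathcal E_S$ is positive definite for $S\neq\emptyset$. Let $K_S=\sum_i b_ib_i^\top$, where $(b_i)$ is an $\mathcal E_S$-orthonormal basis of $V$. Then
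$$h_S=\mu K_Sy_S,\qquad K_S(x,x)=\max\{h(x)^2: h\in V,\ \mathcal E_S(h)\le1\}. \tag{2}$$

The constraints *involve only* a set $A$ if $V$ contains every function vanishing on $A$. *Pinning* $A$ means imposing $h|_A=0$.

### 2.2 Notions of stability

**Definition 1.** The *score stability* $\beta(V)$ is the maximum of $\|h_S-h_{S'}\|_\infty$ over adjacent training sets and labels with $\|y\|_\infty\le M$. The *cost stability* $\beta_{\rm c}(V)$ is defined in the same way, with $(h_S-y)^2$ in place of $h_S$. We denote by $\beta_k^*$ the infimum of $\beta(V)$ over all systems of $k$ constraints.

We will also use
$$\kappa^2(V)=\sup\{\|h\|_\infty^2: h\in V,\ h^\top Ph\le1\},\qquad \gamma(V)=\max_{|S|=m}\ \max_{x}K_S(x,x).$$
Clearly $\gamma(V)\le\kappa^2(V)$. Finally, let $\varphi(t)=t/(1+t)$. This function is increasing, and $\varphi(ct)\le c\,\varphi(t)$ for $c\ge1$.

## 3 General stability bounds

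### 3.1 Two-sided bound on the stability coefficient

The quantity $\gamma(V)$ determines the stability of any algorithm whose predictions stay bounded.

**Lemma 2.** *For every $V$, writing $\gamma=\gamma(V)$,*
$$\beta(V)\ge M\varphi(\mu\gamma),\qquad \beta_{\rm c}(V)\ge M^2\varphi(\mu\gamma).$$
*If $\Lambda\ge1$ and $\|h_S\|_\infty\le\Lambda M$ for all labels and all non-empty $S$, then*
$$\beta(V)\le 2\Lambda M\min\{1,2\mu\gamma\}\le6\Lambda M\varphi(\mu\gamma),\qquad \beta_{\rm c}(V)\le2(1+\Lambda)M\beta(V).$$

**Proof.** We may assume $V\ne\{0\}$. Choose a training set $S$, a function $g\in V$ and a point $a$ with $g(a)=\|g\|_\infty=1$ and $\mathcal E_S(g)=1/\gamma$. There are adjacent training sets $S_1\ni a$ and $S_2\not\ni a$, one of which is $S$. Then $\mathcal E_{S_1}(g)\le1/\gamma+\mu$. For $y=Me_a$, Equation (2) gives $h_{S_2}=0$ and
$$M\ge h_{S_1}(a)=\mu MK_{S_1}(a,a)\ge\frac{\mu M}{1/\gamma+\mu}=M\varphi(\mu\gamma).$$
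The cost at $a$ changes by $M^2-(M-h_{S_1}(a))^2\ge Mh_{S_1}(a)$. This proves the lower bounds.

Now let $S,S'$ be adjacent, with $S_0=S\cap S'$ and $S=S_0\cup\{x\}$. Subtracting the optimality conditions for $S$ and $S_0$ gives
$$h_S-h_{S_0}=\big[\mu y(x)-(\mu-\nu)h_{S_0}(x)\big]K_S(\cdot,x).$$
Since $K_S$ is positive semi-definite, its entries are at most $\gamma$ in absolute value. Thus $\|h_S-h_{S_0}\|_\infty\le2\Lambda M\mu\gamma$, and likewise for $S'$. We also have $\|h_S-h_{S'}\|_\infty\le2\Lambda M$ and $\min\{1,2t\}\le3\varphi(t)$. The cost bound follows from $|h_S-y|\le(1+\Lambda)M$. ∎

### 3.2 Greedy ordering

In this subsection, $P$ has non-positive off-diagonal entries and is either positive definite or the Laplacian of a connected graph. This covers Laplacian regularization and CM. For $x\notin A$, let
$$r(x,A)=\sup\{h(x)^2: h|_A=0,\ h^\top Ph\le1\}.$$
When $P=L$, this is the effective resistance between $x$ and $A$, and it is infinite if $A=\emptyset$.

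Start from $A_0=\emptyset$. Choose $x_{t+1}\notin A_t$ maximizing $r(\cdot,A_t)$, breaking ties arbitrarily, and set
$$A_{t+1}=A_t\cup\{x_{t+1}\},\qquad r_t=r(x_{t+1},A_t),\qquad H_t=\{h:h|_{A_t}=0\}.$$
Then $r_t=\kappa^2(H_t)$ is non-increasing in $t$. This is the power-function greedy rule of De Marchi et al. (2005). It depends only on $P$ and can be computed by pivoted Cholesky factorization.

For $A\neq\emptyset$, let $P[A]$ be the Schur complement of $P$ onto $A$, so that
$$v^\top P[A]v=\min\{h^\top Ph: h|_A=v\}.$$
The minimizer is unique and linear in $v$, and is called the *harmonic extension* of $v$. Note that $1/r(x,A)=P[A\cup\{x\}]_{xx}$.

Eliminating a single point $z$ replaces $P_{xx'}$ by $P_{xx'}-P_{xz}P_{zx'}/P_{zz}$. Hence off-diagonal entries stay non-positive and can only grow in absolute value, and Laplacians remain Laplacians. These are standard facts about Kron reduction (Dörfler and Bullo, 2013).

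**Lemma 3.** *For $1\le N<n$, $\ \operatorname{Tr}P[A_{N+1}]\le2(N+1)/r_N$.*

**Proof.** We have $\operatorname{Tr}P[A_1]=1/r_0$. Fix $2\le t\le N+1$. Let $p=P[A_t]_{x_tx_t}=1/r_{t-1}$, and let $p_i=-P[A_t]_{x_ix_t}\ge0$ for $i<t$. Eliminating $x_t$ gives
$$\operatorname{Tr}P[A_t]-\operatorname{Tr}P[A_{t-1}]=p+\frac1p\sum_{i<t}p_i^2 .$$
Since $p\le1/r_N$, it suffices to prove that $\sum_{i<t}p_i^2\le p^2$.

Let $q_i=1/r(x_t,A_i)$, so that $0\le q_0\le\dots\le q_{t-1}=p$. For $1\le i<t$, the block of $P[A_i\cup\{x_t\}]$ indexed by $(x_i,x_t)$ has the form
$$\begin{pmatrix}a&-b\\-b&q_i\end{pmatrix}.$$
Here $b\ge p_i$, because $P[A_i\cup\{x_t\}]$ is obtained from $P[A_t]$ by elimination. Let $\Delta=aq_i-b^2$. Eliminating $x_i$ or $x_t$ gives, respectively,
$$q_{i-1}=\frac1{r(x_t,A_{i-1})}=\frac\Delta a,\qquad \frac1{r(x_i,A_{i-1})}=\frac\Delta{q_i}.$$
If $\Delta>0$, the greedy choice of $x_i$ implies $a\le q_i$. If $\Delta=0$, then $i=1$ and the block is a Laplacian, so $a=q_1$. In both cases,
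$$p_i^2\le b^2=a(q_i-q_{i-1})\le p\,(q_i-q_{i-1}).$$
Summing over $i$ completes the proof. ∎

We will combine this with a weighted form of a classical trace argument for widths (see Pinkus, 1985).

**Lemma 4.** *Let $W\subseteq\mathbb R^J$ be a subspace of dimension at least $d\ge1$, and let $\omega_a>0$ for $a\in J$. Then some $c\in W$ satisfies $\|c\|_\infty=1$ and $\sum_a\omega_ac_a^2\le\frac1d\sum_a\omega_a$.*

**Proof.** Let $c^1,\dots,c^d\in W$ be orthonormal for the weights $\omega$, and let $\sigma_a=\sum_i(c^i_a)^2$. Since $\sum_a\omega_a\sigma_a=d$, some $b$ has $\sigma_b\ge d/\sum_a\omega_a$. The vector $\sum_ic^i_bc^i$ has $b$th coordinate $\sigma_b$ and squared weighted norm $\sigma_b$. Divide it by its maximum norm, which is at least $\sigma_b$. ∎

## 4 Stability of the consistency method

**Theorem 5.** *Let $P$ be as in Section 3.2 and let $1\le k\le N<n$. For every system $V$ of $k$ constraints,*
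$$r_N\le\frac{4(N+1)}{N+1-k}\,\kappa^2(V). \tag{3}$$
*For CM, it follows that $\beta(H_N)\le\dfrac{8(N+1)}{N+1-k}\,\beta_k^*$.*

**Proof.** Let $B=P[A_{N+1}]$. Since $B$ is positive semi-definite with non-positive off-diagonal entries,
$$c^\top Bc\le2\sum_aB_{aa}c_a^2-|c|^\top B|c|\le2\sum_aB_{aa}c_a^2 .$$
The vectors $c$ whose harmonic extension lies in $V$ form a space of dimension at least $N+1-k$. Lemma 4 therefore gives $h\in V$ with $\|h\|_\infty\ge1$ and $h^\top Ph\le2\operatorname{Tr}B/(N+1-k)$. Inequality (3) now follows from Lemma 3.

For CM, $K_S=K$ does not depend on $S$. Exchanging $x$ for $x'$ changes the output by $\mu y(x')K(\cdot,x')-\mu y(x)K(\cdot,x)$. Hence
$$\mu M\kappa^2(V)\le\beta(V)\le2\mu M\kappa^2(V)$$
for every $V$, which gives the second claim. ∎

Inequality (3) is tight up to the factor 4. To see this, take $P=I$, $n=N+1$, and a subspace $V$ whose projection matrix has constant diagonal $1-k/n$.

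In the notation of approximation theory, $\sigma_N=\sqrt{r_N}$ is the greedy error and $d_k=\min_V\kappa(V)$ is the Kolmogorov width. For general kernels, the worst-case ratio $\sigma_k/d_k$ is of order $2^k$, and even the best $k$ points can lose a factor of order $k$ (Binev et al., 2011). With twice as many points, DeVore et al. (2013) obtain $\sigma_{2k}\le\sqrt{2\sigma_0d_k}$. For kernel matrices whose inverse has non-positive off-diagonal entries, (3) gives
$$\sigma_k\le2\sqrt{k+1}\,d_k,\qquad \sigma_{2k-1}\le\sqrt8\,d_k .$$

## 5 Stability of graph Laplacian regularization

Throughout this section, $Q=L$. If $\psi:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz and $\psi(0)=0$, a term-by-term comparison gives
$$\mathcal E_S(\psi\circ h)\le\ell^2\,\mathcal E_S(h) \tag{4}$$
for every $S$, including $S=\emptyset$.

### 5.1 Pinning constraints

Theorem 5 does not bound $\gamma(V)$ from below, because harmonic extensions can be large on every training set. We replace them by functions with small disjoint supports. Such localization is familiar from higher-order Cheeger inequalities (Lee et al., 2014).

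Let $1\le N<n$ and $k\ge1$, and assume that
$$\tau:=\frac{(N+1)u}{n}\ge k+1. \tag{5}$$
Set $\rho=\min\{N+1,\ \tau/(\tau-k-2)\}$ if $\tau>k+2$, and $\rho=N+1$ otherwise.

**Lemma 6.** *Every system $V$ of $k$ constraints satisfies $r_N\le16\rho\,\gamma(V)$.*

**Proof.** Let $A=A_{N+1}$ and $B=P[A]$. For $a\in A$, let $f_a$ be the harmonic extension of the indicator of $a$, so that $f_a^\top Pf_a=B_{aa}$. By (4), clipping to $[0,1]$ does not increase $h^\top Ph$. Uniqueness of harmonic extensions then gives $f_a\ge0$ and $\sum_af_a\le1$.

The functions $g_a=(2f_a-1)_+$ therefore have disjoint supports, and $g_a(a)=\|g_a\|_\infty=1$. Let $n_a$ be the size of the support of $g_a$, so that $\sum_an_a\le n$. For $g=\sum_ac_ag_a$, we have $\|g\|_\infty=\|c\|_\infty$. Since each edge meets at most two supports, (4) gives
$$g^\top Pg\le2\sum_ac_a^2\,g_a^\top Pg_a\le8\sum_aB_{aa}c_a^2 .$$

Suppose that $J\subseteq A$ satisfies $|J|>k$ and $\sum_{a\in J}n_a\le u$. Some training set $S$ avoids the supports indexed by $J$, and on the span of the corresponding $g_a$ we have $\mathcal E_S(g)=g^\top Pg$. This span meets $V$ in dimension at least $|J|-k$. By Lemma 4,
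$$\gamma(V)\ge\frac{|J|-k}{8\sum_{a\in J}B_{aa}}. \tag{6}$$

First let $J$ index the $k+1$ smallest supports. Their total size is at most $(k+1)n/(N+1)\le u$. Then (6) and Lemma 3 give $\gamma(V)\ge r_N/(16(N+1))$.

Next suppose that $\tau>k+2$, and consider the polytope
$$\Big\{z\in[0,1]^A:\ \sum_az_an_a\le u,\quad \sum_az_aB_{aa}\le\frac un\operatorname{Tr}B\Big\}.$$
It contains the constant vector $u/n$, so it has an extreme point $z$ with $\sum_az_a\ge\tau$. An extreme point has at most two fractional coordinates. Thus $J=\{a:z_a=1\}$ satisfies $|J|\ge\tau-2$ and $\sum_Jn_a\le u$. By Lemma 3, it also satisfies $\sum_JB_{aa}\le2\tau/r_N$. Now (6) gives $\gamma(V)\ge(\tau-k-2)r_N/(16\tau)$. ∎

**Theorem 7.** *Assume (5). On every connected weighted graph, and for all $\mu$ and $\nu$,*
$$\beta(H_N)\le96\,\rho\,\beta_k^* .$$
*In particular, if $m\le u$ and $4k+7<n$, then $\beta(H_{4k+7})\le192\,\beta_k^*$ and*
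$$\frac M{32}\,\varphi(\mu r_{4k+7})\le\beta_k^*\le6M\varphi(\mu r_k).$$

**Proof.** Clipping to $[-M,M]$ preserves $H_N$ and does not increase the objective (1). Hence Lemma 2 applies to $H_N$ with $\Lambda=1$. Since $\gamma(H_N)\le r_N$, Lemmas 2 and 6 give, for every system $V$ of $k$ constraints,
$$\beta(H_N)\le6M\varphi(\mu r_N)\le96\rho\,M\varphi(\mu\gamma(V))\le96\rho\,\beta(V).$$
For $m\le u$ and $N=4k+7$, we have $\tau\ge2k+4$ and so $\rho\le2$. The upper bound on $\beta_k^*$ follows from Lemma 2 applied to $H_k$. ∎

The comparison remains valid if the competitor $V$ is evaluated only on labels $y\in V$, as in the centering assumption of Belkin et al. Indeed, the test function $g\in V$ of Lemma 6 vanishes on $S$. In the proof of Lemma 2, we may then use $y=Mg$ instead of $Me_a$, since the two agree on $S_1\cup S_2$.

The upper bound is also unchanged if the pinned vertices are held at any fixed values in $[-M,M]$. If their true labels can be queried and are used, then $y$ itself is feasible, so the constraints exclude no labeling. For any such values, the general learning bound of Cortes et al. (2009, Section 3.2) applies with $|h_S-y|\le2M$ and
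$$\beta_{\rm c}\le16M^2\mu\,r_N .$$
By (3), $r_{2k-1}$ is at most eight times the value of $\kappa^2$ under any $k$ constraints.

### 5.2 Systems of exactly $k$ constraints

Theorem 7 spends more constraints than its competitor. We now show that $k$ equations on the same vertices suffice.

**Definition 8.** A matrix $Z\in\mathbb R^{k\times N}$ is *separating* if every non-zero vector in $\ker Z$ takes at least $k+1$ distinct non-zero values.

For $k=1$, the row $(1,\dots,1)$ is separating. In general, it suffices that $Z\mathbf 1_{I_1},\dots,Z\mathbf 1_{I_j}$ be linearly independent for all $j\le k$ and all disjoint non-empty sets $I_1,\dots,I_j$. Each of these finitely many conditions holds for almost every $Z$, so almost every matrix is separating.

Assume (5), which implies $N\ge k+1$. Fix a separating $Z$ and set
$$V_Z=\{h:\ Z\,(h(x_1),\dots,h(x_N))^\top=0\}.$$
For $v\in\mathbb R^N$, sort the numbers $0,v_1,\dots,v_N$ and consider the $(k+1)$st largest of the $N$ consecutive gaps. This quantity is continuous and homogeneous in $v$, and positive on $\ker Z\setminus\{0\}$. Hence there is $\eta=\eta(Z)>0$ such that it is at least $\eta\|v\|_\infty$ on $\ker Z$.

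The next lemma cuts a single function of $V_Z$ along these gaps. The resulting $k+1$ slices are too many for any $k$ constraints to exclude.

**Lemma 9.** *Every system $V$ of $k$ constraints satisfies*
$$\gamma(V_Z)\le\max\{4r_N,\ 16\gamma(V)/\eta^2\}.$$

**Proof.** Let $h\in V_Z$ with $\|h\|_\infty=1$, and let $S$ be a training set. We must bound $1/\mathcal E_S(h)$.

Suppose that $|h|\le1/2$ on $A_N$. Then $(|h|-1/2)_+$ lies in $H_N$ and has maximum $1/2$. By (4), $\mathcal E_S(h)\ge1/(4r_N)$.

Otherwise, there are intervals $I_0,\dots,I_k$ with disjoint interiors, lengths at least $\eta/2$, and endpoints in $\{0\}\cup h(A_N)$. For $c\in\mathbb R^{k+1}$, let $\psi_c$ be the continuous function with $\psi_c(0)=0$ whose slope is $c_i/|I_i|$ on $I_i$ and zero elsewhere. The map $c\mapsto\psi_c\circ h$ is linear. Hence there is $c$ with $\|c\|_\infty=1$ such that $g=\psi_c\circ h\in V$.

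The values of $\psi_c$ at the two endpoints of some $I_i$ differ by 1, and each of them is zero or a value of $g$. Thus $\|g\|_\infty\ge1/2$. Since $\psi_c$ is $(2/\eta)$-Lipschitz, (4) gives $\mathcal E_S(g)\le4\mathcal E_S(h)/\eta^2$. Therefore $\gamma(V)\ge\eta^2/(16\,\mathcal E_S(h))$. ∎

Clipping does not preserve $V_Z$, so we need another way to bound the predictions. We use the following property of least squares (Ben-Tal and Teboulle, 1990; see also Stewart, 1989). If $G$ has full column rank $d$ and all $w_i>0$, then the minimizer of $\sum_iw_i((Gv)_i-t_i)^2$ is a convex combination of the vectors $G_I^{-1}t_I$. Here $I$ ranges over the sets of $d$ linearly independent rows.

**Lemma 10.** *There is $\Lambda=\Lambda(Z)\ge1$ such that the solution of (1) over $V_Z$ satisfies $\|h_S\|_\infty\le\Lambda M$, for every connected graph, all $\mu,\nu$, all labels and all non-empty $S$.*

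**Proof.** Attach a new vertex to each $x\in X$. If $x\in S$, give it the fixed value $y(x)$ and an edge of weight $\mu$. Otherwise, give it the value 0 and an edge of weight $\nu$. The objective (1) is the Laplacian form of the enlarged graph.

The values on $X\setminus A_N$ are unconstrained, and eliminating them leaves another Laplacian form. Thus $v=h_S|_{A_N}$ is the unique minimizer over $\ker Z$ of an expression
$$\sum_iw_i(\ell_i(v)-t_i)^2,\qquad w_i>0,\quad |t_i|\le M,$$
where each $\ell_i(v)$ is of the form $v_a$ or $v_a-v_b$.

Apply the least-squares property in a basis of $\ker Z$. It shows that $v$ is a convex combination of solutions of non-singular square systems $\ell_i(v)=t_i$, $i\in I$, on $\ker Z$. The left-hand sides of these systems come from a finite list that depends only on $Z$. Hence $\|v\|_\infty\le\Lambda M$ for some $\Lambda=\Lambda(Z)\ge1$.

Clipping $h_S$ to $[-\Lambda M,\Lambda M]$ now leaves $v$ unchanged and does not increase (1). By uniqueness, it leaves $h_S$ unchanged. ∎

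We can now prove the main result.

**Theorem 11.** *Let $k\ge1$ and $\lceil(k+1)n/u\rceil-1\le N<n$, and let $Z\in\mathbb R^{k\times N}$ be separating. On every connected weighted graph, and for all $\mu$ and $\nu$,*
$$\beta_k^*\le\beta(V_Z)\le c(Z)\,\beta_k^*,\qquad c(Z)=96\,\Lambda(Z)\max\{4(N+1),\ \eta(Z)^{-2}\}.$$

**Proof.** The lower bound on $N$ is condition (5). The first inequality holds because $V_Z$ is a system of $k$ constraints. For any other such system $V$, Lemmas 6 and 9 give
$$\gamma(V_Z)\le16\max\{4(N+1),\eta^{-2}\}\,\gamma(V).$$
By Lemmas 2 and 10,
$$\beta(V_Z)\le6\Lambda M\varphi(\mu\gamma(V_Z))\le c(Z)\,M\varphi(\mu\gamma(V))\le c(Z)\,\beta(V).\qquad ∎$$

An admissible $N$ exists whenever $k<u$. Fixing one $Z$ for each pair $(k,N)$ gives a factor that depends only on that pair. The three-vertex constraint of the introduction is the case $k=1$, $N=3$, $Z=(1,1,1)$. By Lemma 2, the comparisons in Theorems 7 and 11 also hold for cost stability, with the additional factor $2(1+\Lambda)$.

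## 6 Lower bounds on stability coefficients

### 6.1 Eigenvector constraints

A single pinned vertex can be far more effective than $k$ eigenvectors.

**Theorem 12.** *Let $k\ge1$, let $s\ge2$ be even, and set $n=ks+2$, $m=u$, $\mu=1$, $\nu=0$. There is a connected unweighted graph on which orthogonality to the $k$ lowest eigenvectors of $L$ gives $\beta\ge M/33$, while pinning one vertex gives $\beta=O(Mk/n)$.*

**Proof.** Take $k$ disjoint cliques of size $s$, a vertex $o$ adjacent to half of each clique, and a leaf $z$ attached to $o$. The Rayleigh quotient equals $1/2$ on the span of the clique indicators, so the $k$ lowest eigenvalues are at most $1/2$.

Let $\Pi$ project onto the span of the corresponding eigenvectors, and let $g=(I-\Pi)e_z$. Then $g$ satisfies the constraints, $\|g\|_2\le1$, and $g^\top Lg\le e_z^\top Le_z=1$. Moreover,
$$g(z)-g(o)=e_z^\top Lg=1-e_z^\top L\Pi e_z\ge1/2 .$$
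Thus $\|g\|_\infty\ge1/4$ and $\mathcal E_S(g)\le2$, so $\gamma\ge1/32$. Lemma 2 gives $\beta\ge M/33$.

Now pin $z$ instead, and let $\mathcal E_S(h)\le1$. Each clique vertex $x$ is joined to $o$ by $s/2$ edge-disjoint paths of length at most two, so $|h(x)-h(o)|\le2/\sqrt s$. Some vertex of $S\setminus\{z\}$ has $|h|\le1/\sqrt{m-1}$. Hence
$$\gamma\le\big(4/\sqrt s+1/\sqrt{m-1}\big)^2=O(k/n),$$
and Lemma 2 applies with $\Lambda=1$. ∎

For $k=1$, the eigenvector constraint is the mean-zero constraint.

### 6.2 Number of constrained vertices

The remaining examples use $X=Y\times\{1,\dots,s\}$, viewed as $|Y|$ blocks of size $s$, with $u=\theta n$ for a fixed rational $\theta\in(0,1)$. We take $s$ such that $\theta n$ is an integer, and identify $\mathbb R^Y$ with the functions that are constant on blocks.

**Lemma 13.** *Let $W\subseteq\mathbb R^Y$ be a subspace whose non-zero elements have more than $\theta|Y|$ non-zero entries. Let $Q_0$ and $R_S$ be positive semi-definite, and let $V\cap\ker Q_0=W$. As $t\to\infty$, the score stability of*
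$$\operatorname*{argmin}_{h\in V}\ t\,h^\top Q_0h+t^{-1}h^\top R_Sh+\sum_{x\in S}(h(x)-y(x))^2$$
*converges to a limit of at most $cM/s$, where $c$ depends only on $W$ and $\theta$.*

**Proof.** Consider first least squares over $W$. It minimizes $\sum_j(p_jv_j^2-2b_jv_j)$, where $p_j$ is the labeled fraction of block $j$ and $sb_j$ is the sum of its observed labels. The vector $p$ lies in the compact convex set
$$\Big\{p\in[0,1]^Y:\ \sum_j(1-p_j)=\theta|Y|\Big\}.$$
Every such $p$ has at most $\theta|Y|$ zeros, so the quadratic form is positive definite on $W$. Thus the minimizer, divided by $M$, is a smooth function of $(p,b/M)$ on a compact convex set that does not depend on $s$. It is therefore Lipschitz. An exchange of points moves $(p,b/M)$ by $O(1/s)$, so least squares has stability at most $cM/s$.

It follows also that $h^\top Q_0h+\sum_{x\in S}h(x)^2$ is positive definite on $V$. Comparison with $h=0$ then shows that the penalized minimizers stay bounded as $t\to\infty$, and that their limit points lie in $W$. Comparison with the least-squares solution shows that they converge to it. They are linear in $y$ and there are finitely many training sets, so the stability coefficients converge. ∎

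The next construction combines the disjoint cliques of Cortes et al. (2009, Section 5.4) with Reed–Solomon parity checks. The constraints recover the value of any clique that receives no labels.

**Theorem 14.** *Let $k\ge1$, $\epsilon>0$ and $N=\lceil(k+1)/\theta\rceil-1$. There is a connected weighted graph with $u/n=\theta$ such that, for $\mu=1$ and $\nu=0$, we have $\beta_k^*\le\epsilon M$, while every system of constraints involving fewer than $N$ vertices has $\beta\ge(1-\epsilon)M$.*

**Proof.** Note that $k<\theta N<k+1$. Take $N$ blocks. Join each pair of vertices by an edge, of weight $t$ within a block and $1/t$ across blocks.

Let $W$ be the kernel of a $k\times N$ Vandermonde matrix with distinct nodes. Its non-zero elements have at least $k+1>\theta N$ non-zero entries. Let $V$ consist of the functions whose vector of block averages lies in $W$. This is a system of $k$ constraints. By Lemma 13, $\beta(V)\le\epsilon M$ if $s$, and then $t$, are large enough.

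Constraints involving fewer than $N$ vertices miss some block, so the indicator $g$ of that block satisfies them. The block has size $n/N\le u$, so $g$ vanishes on some training set $S$. Thus $\mathcal E_S(g)=s(n-s)/t$. For large $t$, Lemma 2 gives $\beta\ge(1-\epsilon)M$. ∎

The number of vertices in Theorems 7 and 11 therefore cannot be reduced, for any $k$ and any ratio $u/n$.

### 6.3 Local learning regularization

For LL-Reg, no bounded number of points suffices, even against a single constraint. Thus, unlike the comparison of widths, Theorems 7 and 11 do not extend to all regularizers.

**Theorem 15.** *For all $q\ge1$ and $\epsilon>0$, there is an instance of LL-Reg with $m=u$ such that $\beta_1^*\le\epsilon M$, while every system of constraints involving at most $q$ points has $\beta\ge(1-\epsilon)M$.*

**Proof.** Let $I_1,\dots,I_d$ be the $q$-element subsets of $\{1,\dots,2q+1\}$, and let $\ell=(2q+4)d$. The set $Y$ consists of $d$ *hubs* and of the pairs $(j,z)$, with *type* $j\in\{1,\dots,2q+1\}$ and $z\in\{1,\dots,\ell\}$. Define $f_i\in\mathbb R^Y$ to be 1 at hub $i$, 0 at the other hubs, and
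$$f_i(j,z)=\frac{z^i\,\mathbf 1[j\in I_i]}{\sum_{i'}z^{i'}\mathbf 1[j\in I_{i'}]} .$$
Let $\bar h_i$ be the average of $h$ over the block of hub $i$, and set $\Omega h=\sum_i\bar h_if_i$. Then $\Omega$ is row-stochastic and $\ker Q=\operatorname{span}(f_1,\dots,f_d)$. Take $\mu=1/t$ and $\nu=1/t^2$. Multiplied by $t$, the objective (1) has the form required in Lemma 13.

Impose the constraint $\sum_i\bar h_i=0$. A non-zero function $\sum_ic_if_i$ satisfying it has two non-zero coefficients, and the two corresponding subsets cover at least $q+1$ types. For each of these types, the numerator of the function is a non-zero polynomial in $z$ of degree at most $d$. The function therefore has at least $(q+1)(\ell-d)$ non-zero entries. This exceeds $|Y|/2$, since $|Y|=d+(2q+1)\ell$. By Lemma 13, $\beta_1^*\le\epsilon M$ for large $s$ and $t$.

Any $q$ points miss at least $q+1$ types, so at least $q+1$ of the sets $I_i$ consist of missed types. For one of these indices, the block of hub $i$ is missed as well. Then $f_i$ satisfies all constraints involving only those points. It has maximum 1, lies in $\ker Q$, and has support of size $(1+q\ell)s\le u$. Hence $\mathcal E_S(f_i)\le\nu n$ for some training set $S$. Lemma 2 gives $\beta\ge M\varphi(t/n)$, which tends to $M$ as $t\to\infty$. ∎

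## 7 Conclusion

We determined, up to factors independent of the graph, which linear constraints make Laplacian regularization most stable. A fixed system of $k$ equations on $\lceil(k+1)n/u\rceil-1$ greedy vertices suffices, and fewer vertices do not. Pinning $O(kn/u)$ vertices competes with every system of $k$ constraints within an absolute constant. For CM, $2k-1$ pinned vertices are enough, and for LL-Reg no bounded number is.

The number of vertices is exact, but the constants were not optimized, and the factor $c(Z)$ depends on $k$ and $N$. We do not know whether exactly $k$ constraints that are optimal within an absolute constant can be found in polynomial time.
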